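# Three Cost–Deadline Regimes for Service Migration in Edge-Clouds with Markov Demand and Costly Reconfiguration

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge-cloud operator can lower its transmission and migration costs by letting requests wait. For finite-state Markov mobility and demand, Urgaonkar et al. gave an online algorithm whose guarantee is, at best, worst-case delay $O(V)$ and long-run cost within $O(\log V/V)$ of the optimal delay-constrained policy. We determine how cost depends on delay in their model, assuming that no round trip between two configurations is free. Every instance has one of three types: its least excess cost at delay $D$ is $\Theta(1/D)$, $\Theta(1/D^2)$, or at most exponentially small. One online algorithm attains these rates and meets the deadline $D$ for every request, without knowing the statistics or the type. In the first two types the additive error therefore disappears: with deadline $O(d)$, the algorithm costs no more than any policy of average delay $d\ge1$, even a clairvoyant one. In the third type the error is exponentially small, and in general it cannot be zero. All constants depend on the instance. Without the round-trip assumption, we still obtain an explicit $O(1/D)$ bound.

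## I. Introduction

Mobile applications increasingly run their back-end components on small clouds near their users. Each edge-cloud can host only a few services, so the operator must keep deciding where services run and where requests go. Migration is costly, and so is forwarding a request to a distant back-end cloud. Both costs fall if requests can wait. This paper asks how much waiting is needed.

Urgaonkar, Wang, He, Zafer, Chan and Leung [1] formulated the problem as a Markov Decision Problem (MDP) with an average delay constraint. Let $J_{\rm MDP}$ be its optimal cost. Their main theorem [1, Theorem 3] gives an online algorithm with parameters $V$ and $\boldsymbol\sigma$, worst-case delay $O(V/\min\sigma_{km})$, and cost at most
$$J_{\rm MDP}+\phi(\boldsymbol\sigma)+O(\log V/V).$$
Here $\phi(\boldsymbol\sigma)\ge0$ is a charge for the delay guarantee. The algorithm must be given a renewal configuration that an unknown optimal policy visits, and the analysis requires spare service capacity under the optimal policy.

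We work in the same finite-state Markov model and remove both requirements. Let $g_*\le J_{\rm MDP}$ be the cost of the relaxation in which waiting and migration are free. Our algorithm meets any given deadline $D\ge3$ and has long-run cost at most $g_*+O(1/D)$, with an explicit constant. If no round trip between configurations is free, we prove the following classification, with instance-dependent constants $C,c>0$.

| Type | Excess over $g_*$ at delay $D$, both optimal and achieved | Our excess over any policy of average delay $d\ge1$ |
|---|---|---|
| I | $\Theta(1/D)$ | none, if $D\ge Cd$ |
| II | $\Theta(1/D^2)$ | none, if $D\ge Cd$ |
| III | at most $C\exp(-cD)$ | at most $C\exp(-cD)$ |

Under this assumption, cost $J_{\rm MDP}+\varepsilon$ needs worst-case delay only $O(\log(1/\varepsilon))$ on every instance. The bound of [1] is at best $O(\varepsilon^{-1}\log(1/\varepsilon))$. In Type II, one placement is right on average, but the backlog wanders and must be repaired by migrations about once every $D^2$ slots.

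## II. Related Work

Lyapunov optimization [2] gives an $O(1/V)$ cost gap with $O(V)$ backlog when reconfiguration is free. Huang and Neely [3] proved this for Markov inputs without a logarithmic loss. With reconfiguration costs, the closest result after [1] is that of Wang, Llorca, Tulino and Javidi [4]. They state the same tradeoff for average backlog, with i.i.d. arrivals strictly inside the capacity region. Their model includes multiple hops and reconfiguration delays, which we do not treat. Krishnasamy et al. [5] combine explicit learning with infrequent switching to obtain stability and near-optimal cost. Neither paper gives deadlines, matching lower bounds, or a rate faster than $1/V$.

Faster rates are known without reconfiguration costs. Examples are the square-root law for strictly convex costs [6] and logarithmic or polylogarithmic delay for suitable piecewise linear problems [7], [8]. The analysis in [8] assumes a unique Lagrange multiplier. Several asymptotic regimes for a single queue are identified in [9]. Our classification allows any number of queues and any set of optimal multipliers.

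We use several existing ideas. The attraction of a backlog to the optimal multipliers comes from [8], through Hajek's drift argument [10]. Treating the parallel and orthogonal parts of a backlog separately follows [11]. A fixed charge for resetting a random walk gives an inverse-square law already in the cash model of Miller and Orr [12]. We also use batching of configurations [13], online gradient steps [14], Kingman's second-moment argument [15], and a bandit algorithm [16] run on blocks of slots [17].

## III. Problem Formulation

### A. System Model

There are $K$ applications and $M$ edge-clouds. We index the $n=KM$ request queues by $i$.

*Mobility and Request Model:* The user locations and new requests in slot $t$ form a state $\omega(t)$, observed at the start of the slot. It is an irreducible aperiodic Markov chain on a finite set, with unknown transition matrix $P$ and stationary law $\pi$.

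*User-to-Edge-Cloud Request Routing:* A routing $r$ is chosen from a finite nonempty set $\mathcal R(\omega)$. It costs $\chi(\omega,r)\ge0$ and delivers $R_i(r)\in[0,R_i^{\max}]$ requests to queue $i$. We write $\chi(t)$ and $R(t)$ for the values in slot $t$.

*Application Configuration:* A configuration $h$ from a finite set $\mathcal H$ offers service rates $\mu_i(h)\in[0,\mu_i^{\max}]$. Changing from $h$ to $h'$ costs $W_{hh'}\in[0,W_{\max}]$. As in [1], these costs satisfy the triangle inequality, and $W_{hh}=0$.

*Request Queues:* Queue $i$ may forward $v_i(t)\in[0,v_i^{\max}]$ requests to the back-end at unit cost $e_i\ge0$, where $v_i^{\max}\ge R_i^{\max}$. Work is divisible, and the backlog obeys
$$U(t+1)=[U(t)+R(t)-\mu(h(t))-v(t)]^+,\qquad U(0)=0.\tag{1}$$

*Performance Objective:* The cost of a policy is
$$J=\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\big[\chi(u)+e\cdot v(u)+W_{h(u-1)h(u)}\big].$$
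A policy *meets deadline $D$* if all work arriving in any slot $t$ is served or forwarded by the end of slot $t+D$.

### B. MDP Benchmark

Let $J^*(d)$ be the infimum of $J$ over policies satisfying
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\,U_i(u)\le dR_i^{\max}\quad\text{for all }i.\tag{2}$$
We allow these policies to see the whole future. By Little's theorem, (2) holds whenever every queue has average delay at most $d$. Thus $J^*(d)\le J_{\rm MDP}$ if $d$ is at least the delay constraint of [1]. Condition (2) also holds for every policy that meets deadline $d$.

The following assumption is used only where it is named.

**Assumption 1:** $W_{hh'}+W_{h'h}>0$ whenever $h\ne h'$.

*Notation:* The constants $C,c>0$ depend only on the instance and may change between occurrences. Define the mixing parameter
$$\tau=1+\sum_{k\ge1}\max_\omega\|P^k(\omega,\cdot)-\pi\|_{\rm TV}.$$
For a function $\psi$ of the state, let $\bar\psi$ be its $\pi$-mean and let $\hat\psi=\sum_{k\ge0}(P^k\psi-\bar\psi)$. Then
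$$\hat\psi-P\hat\psi=\psi-\bar\psi,\qquad \sum_{k\ge0}|P^k\psi-\bar\psi|\le2\tau\max|\psi|.\tag{3}$$
Consequently,
$$\psi(\omega(t))-\bar\psi=\hat\psi(\omega(t))-\hat\psi(\omega(t+1))+\big[\hat\psi(\omega(t+1))-P\hat\psi(\omega(t))\big].\tag{4}$$
The bracket is a bounded martingale difference. Its stationary standard deviation $\operatorname{sd}(\psi)$ is a seminorm in $\psi$. From every initial state, partial sums of (4) obey the central limit theorem with variance $\operatorname{sd}(\psi)^2$ [18, Ch. 17]. If $\operatorname{sd}(\psi)=0$, the bracket vanishes almost surely.

## IV. MDP Relaxation and Classification

### A. The Relaxed Problems

A *move* in state $\omega$ specifies a routing $r$, a configuration $h$, and two amounts for each queue: the *kept work* $A_i\in\{0,R_i(r)\}$ and the *booked service* $S_i\in\{0,\mu_i(h)\}$. Its cost and increment are
$$\gamma=\chi(\omega,r)+e\cdot(R(r)-A),\qquad X=A-S.$$
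Fix $x\ge1$ with $\|X\|\le x$ for all moves.

The *menu* $\mathcal X_*(\omega)$ contains all moves. The menu $\mathcal X_h(\omega)$ contains those with configuration $h$ and with $A_i=0$ whenever $\mu_i(h)=0$. For $s\in\mathcal H\cup\{*\}$ and $\lambda\in\mathbb R^n$, put
$$f_s(\lambda,\omega)=\min_{\mathcal X_s(\omega)}(\gamma+\lambda\cdot X),\qquad q_s(\lambda)=\sum_\omega\pi_\omega f_s(\lambda,\omega).$$
These functions are concave and $x$-Lipschitz in $\lambda$. Let $g_s=\sup q_s$, and let $\Lambda_s$ be the set of maximizers. By linear programming duality, $g_s$ is the least mean cost of a randomized choice from menu $s$ with zero mean increment.

**Lemma 1:**

1. Each $\Lambda_s$ is a nonempty polyhedron, and $q_s(\lambda)\le g_s-\kappa\operatorname{dist}(\lambda,\Lambda_s)$ for some $\kappa>0$.
2. We have $g_h\ge g_*$. If equality holds, then $\Lambda_*\subseteq\Lambda_h$ and $f_h=f_*$ on $\Lambda_*$.
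3. Every $\lambda\in\Lambda_s$ can be replaced, without changing $f_s(\lambda,\cdot)$, by a *normalized* multiplier $0\le\lambda\le e$. For this multiplier, under any policy,
$$\chi(t)+e\cdot v(t)+\lambda\cdot(U(t+1)-U(t))\ge f_s(\lambda,\omega(t))\quad\text{if }s\in\{*,h(t)\}.\tag{5}$$

*Proof:* The function $q_s$ is a minimum of finitely many affine functions. It is bounded above because every menu has a move with $X=0$, so it attains its supremum on a polyhedron. Hoffman's theorem [19] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. This proves part 1.

Part 2 follows from $f_h\ge f_*$ and $\pi>0$.

For part 3, fix $r$ and $h$ and minimize over $A$ and $S$. Queue $i$ contributes $\min(\lambda_i,e_i)R_i-\lambda_i^+\mu_i(h)$, except that it contributes $e_iR_i$ when $s=h$ and $\mu_i(h)=0$. Set $\lambda_i=e_i$ in these exceptional coordinates, and clip the others to $[0,e_i]$. No contribution decreases, so optimality forces $f_s(\lambda,\cdot)$ to stay unchanged. The minimized expression is now $\chi+\lambda\cdot(R-\mu(h))$, and (5) follows from (1). ∎

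### B. Three Types of Instances

Call menu $s$ *quiet* if
$$\operatorname{sd}\big(f_s(\lambda,\cdot)-f_s(\lambda',\cdot)\big)=0\quad\text{for all }\lambda,\lambda'\in\Lambda_s.$$
For example, a menu with a unique multiplier is quiet. Informally, a menu fails to be quiet when the backlog fluctuates in a direction that its optimal moves cannot control.

An instance is of

- **Type III** if some quiet menu $h\in\mathcal H$ has $g_h=g_*$;
- **Type II** if it is not of Type III, menu $*$ is quiet, and some $h$ has $g_h=g_*$;
- **Type I** otherwise.

In Type I, either menu $*$ is not quiet or $g_h>g_*$ for all $h$.

**Theorem 1:** For every $d\ge1$, we have $J^*(d)\ge g_*$. Under Assumption 1, moreover:

1. $J^*(d)\ge g_*+c/d$ in Type I.
2. $J^*(d)\ge g_*+c/d^2$ in Type II.

*Proof:* See Appendix A. ∎

## V. Online Control Algorithm

The only parameter is an integer deadline $D\ge3$. One rule handles the back-end. Routing and reconfiguration are delegated to *controllers*, which observe $\omega(t)$ but not the real queues. A final component selects among the controllers.

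### A. Edge-Cloud to Back-End Cloud Request Routing

Each queue is served in FIFO order. After service in slot $t$, it forwards whatever remains of the work that arrived in slot $t-D$. This meets deadline $D$, and it is feasible because $v_i(t)\le R_i^{\max}$.

Call a sequence $0\le A_i(u)\le R_i(u)$ *servable* if
$$\sum_{u=a}^{b}A_i(u)\le\sum_{u=a}^{b+D}\mu_i(h(u))\quad\text{for all }a\le b.\tag{6}$$
Any work that some use of the offered service completes within $D$ slots is servable.

**Lemma 2:** If $A_i$ is servable, then $\sum_{u<t}v_i(u)\le\sum_{u<t}(R_i(u)-A_i(u))$ for all $t$.

*Proof:* Cut time just before every slot $a$ with $U_i(a)=0$. Take a piece that starts at $a$ and forwards work before time $t$, and let $b<t$ be its last such slot. Then $b-D\ge a$. All service in $[a,b]$ is used, and by FIFO it goes to arrivals from $[a,b-D]$. All these arrivals have left by the end of slot $b$. The amount forwarded in $[a,b]$ is therefore
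$$\sum_{u=a}^{b-D}R_i(u)-\sum_{u=a}^b\mu_i(h(u))\le\sum_{u=a}^{b-D}(R_i(u)-A_i(u)).$$
Sum over the pieces. ∎

### B. The Time-Sharing Controller

A *frame* has $T=\lfloor D/3\rfloor$ slots. Epoch $j=1,2,\dots$ consists of $j$ segments of $j$ frames each. Let $r(\lambda,\omega)$ minimize $\chi(\omega,r)+\lambda\cdot R(r)$, with fixed tie-breaking.

*Learning in epoch $j$:* Start with $\lambda_1=0$. In segment $k$, compute a maximizer $h_k$ of $\lambda_k\cdot\mu(h)$ and the segment average $\tilde R_k$ of $R(r(\lambda_k,\omega(t)))$. These choices are not executed. Update
$$\lambda_{k+1}=\operatorname{proj}_{[0,e]}\Big(\lambda_k+\frac{\tilde R_k-\mu(h_k)}{\sqrt j}\Big).\tag{7}$$
At the end, use Carathéodory's theorem to express $\bar\mu=j^{-1}\sum_k\mu(h_k)$ as a mixture of at most $n+1$ configurations.

*Acting in epoch $j+1$:* In each slot, draw $k$ uniformly from $\{1,\dots,j\}$ and route by $r(\lambda_k,\omega(t))$. In each frame, draw $T$ independent configurations from the mixture. Use each for one slot, with equal ones consecutive. The actions in epoch 1 are arbitrary.

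### C. The Static and Repair Controllers

These controllers are indexed by a home configuration $h$ and a scale $\epsilon\in\{2^{-j}:1\le j\le\lceil\log_2D\rceil\}$. Put
$$V=\epsilon D,\qquad F=\lceil\epsilon^2D\rceil,\qquad\Delta=\epsilon^3D.$$
Each keeps a virtual backlog $Q$, with $Q(0)=0$. A *step with menu $s$* chooses a move in $\mathcal X_s(\omega(t))$ minimizing
$$V\gamma+Q(t)\cdot X.\tag{8}$$
It executes that move's routing and sets $Q(t+1)=Q(t)+X(t)$. A minimizer has $A_i=0$ if $Q_i>Ve_i$, and $S_i=0$ if $Q_i<0$. Hence $-\mu_i^{\max}\le Q_i\le Ve_i+R_i^{\max}$, and on every interval
$$\sum_{u=a}^b(A_i(u)-S_i(u))\le\beta_i:=Ve_i+R_i^{\max}+\mu_i^{\max}.\tag{9}$$

The *static controller* always uses menu $h$ and configuration $h$.

The *repair controller* repeats a cycle of two phases.

1. The *home phase* uses menu $h$. It lasts until $Q$ is at distance at least $\Delta$ from its value at the start of the phase, or until $D^2$ slots have passed.
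2. The *repair phase* uses menu $*$ for $F$ slots.

This controller executes its configurations with a lag. Those chosen in a repair phase $[a,a+F)$ are used during $[a+F,a+2F)$, with equal ones consecutive. All other slots use $h$. A cycle thus causes at most $|\mathcal H|+1$ reconfigurations.

### D. Selecting a Controller

There are $I=1+2|\mathcal H|\lceil\log_2D\rceil$ controllers. We use the algorithm Exp3, which observes only the loss of the option it selects. For any fixed table of losses in $[0,1]$ over $k$ rounds, its expected loss exceeds that of the best option by at most $2.63\sqrt{kI\ln I}$ [16, Corollary 3.2].

Stage $k=1,2,\dots$ has $k$ blocks of $k$ slots and uses a new copy of Exp3. In each block, Exp3 selects a controller, which is started afresh. Its loss is its cost in that block, computed on simulated queues that start empty and omitting the initial reconfiguration. Losses are scaled by $k(1+\max\chi+W_{\max}+e\cdot R^{\max})$.

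**Lemma 3:** If some controller has cost at most $J_0$ from every initial state, then the algorithm has cost at most $J_0$.

*Proof:* The work served in the simulations is servable in the real system. A simulation ends with at most $DR_i^{\max}$ work in queue $i$. By Lemma 2, the cumulative real cost exceeds the cumulative loss by at most $W_{\max}+De\cdot R^{\max}$ per block.

Conditioning on the input and on all controllers' random draws fixes the loss table. The regret in stage $k$ is therefore $O(k^{3/2})$, for fixed $D$. Since there are finitely many initial states, the given controller has expected loss at most $k(J_0+o(1))$ in each block. Stage $k$ thus contributes at most $k^2(J_0+o(1))$. The length of a stage is negligible compared with the time before it, which proves the claim. ∎

*Complexity:* By the formula in the proof of Lemma 1, (8) separates into a weighted routing problem and a max-weight configuration problem. A slot needs at most two routing problems, of the form (16) in [1], and one configuration problem. There is also one Carathéodory reduction per epoch and one Exp3 update per block. The algorithm never enumerates mobility states or queue states.

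## VI. Performance Analysis

Let $J_D$ be the cost of the algorithm of Section V, and put
$$B=(KM+1)W_{\max}+\sum_ie_i\big(2\tau R_i^{\max}+\tfrac12\mu_i^{\max}\big).$$

**Theorem 2:** For every instance of Section III-A, there are constants $C,c>0$ such that the following hold for all integers $D\ge3$.

1. The algorithm meets deadline $D$ on every sample path, and
$$J_D\le g_*+\frac{B}{\lfloor D/3\rfloor}.\tag{10}$$
2. In Type II, $J_D\le g_*+C/D^2$. In Type III, $J_D\le g_*+C\exp(-cD)$.
3. Under Assumption 1, for all $d\ge1$ with $D\ge Cd$,
$$J_D\le\begin{cases}J^*(d)&\text{in Types I and II},\\ J^*(d)+C\exp(-cD)&\text{in Type III}.\end{cases}\tag{11}$$

*Proof:* The deadline follows from Section V-A. By Lemma 3, each bound in parts 1 and 2 need only be proved for one controller. Appendix B does this for part 1, and Appendices C and D do it for part 2.

For part 3, let $p=1$ in Type I and $p=2$ in Type II. We have $J_D\le g_*+C/D^p$, while Theorem 1 gives $J^*(d)\ge g_*+c/d^p$. So $D\ge(C/c)^{1/p}d$ suffices. In Type III, use $J^*(d)\ge g_*$. ∎

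*Discussion on Performance Tradeoffs:* Since $J^*(D)\le J_D$, Theorems 1 and 2 give the table in Section I under Assumption 1. In Types I and II, neither knowledge of the future nor relaxing deadlines to average delays changes the order of the excess cost.

Even without Assumption 1, (10) improves the cost–delay guarantee of [1]. It has no $\phi(\boldsymbol\sigma)$, no logarithm and no return-time moments. Its benchmark is also smaller. Let $w^*$ be the reconfiguration part of $J_{\rm MDP}$. Applying Theorem 1 with $W\equiv0$ gives $g_*\le J_{\rm MDP}-w^*$. If $w^*>0$, the explicit condition $\lfloor D/3\rfloor\ge B/w^*$ therefore ensures $J_D\le J_{\rm MDP}$.

As in [1], the cost bounds concern long-run averages, and we do not claim fast convergence. The constants in parts 2 and 3 can be large. We assume exact solutions of the per-slot problems and do not revisit the approximate solvers of [1, Theorem 3, part 3].

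## VII. Evaluations

We evaluate the results analytically on one edge-cloud with two applications. Routing is free. Forwarding a request costs 1, as does any reconfiguration. Independently in each slot, two requests arrive for application 1 with probability $p$, two arrive for application 2 with probability $p$, and otherwise none arrive. Hosting one application gives rates $(2,0)$ or $(0,2)$. Co-hosting, if allowed, gives $(1,1)$. In all three cases below, $g_*=0$. By Lemma 1, it suffices to examine $\lambda\in[0,1]^2$.

*Type I:* Let $p=1/2$ and forbid co-hosting. Both configurations have $g_h=1$, so $J_D=\Theta(1/D)$.

The algorithm of [1] does not attain this rate. Its queues are bounded and its frames have length $O(\sqrt V)$ [1, Section V]. Suppose it spends a fraction $\alpha$ of the time outside its renewal configuration. It then pays at least $1-2\alpha$ for forwarding and $\Omega(\alpha/\sqrt V)$ for migration. Its guaranteed delay $D$ is $\Omega(V)$, so its cost is $\Omega(D^{-1/2})$.

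*Type II:* Let $p=1/2$ and allow co-hosting. Then $q_*(\lambda)=-|\lambda_1-\lambda_2|$, and $f_*$ vanishes on the diagonal. Thus menu $*$ is quiet. For co-hosting, $q_h=0$ on the square and $f_h=\pm(\lambda_1-\lambda_2)$ with a fair random sign. This menu is optimal but not quiet, so $J_D=\Theta(1/D^2)$.

*Type III:* Let $0<p<1/2$ and allow co-hosting. For co-hosting, $q_h(\lambda)=-(1-2p)(\lambda_1+\lambda_2)$, so this menu is optimal and quiet. Permanent co-hosting without forwarding has finite mean backlog, which gives $J^*(d)=0$ for large $d$.

Now consider a block of $3D+2$ slots. With probability $p^{2D+2}$, it begins with $D+1$ slots of arrivals for application 1, followed by $D+1$ for application 2. A policy meeting deadline $D$ must then reconfigure or forward at least one request within the block. Its cost is at least $p^{2D+2}/(3D+2)$. In general, therefore, the last term of (11) cannot decay faster than exponentially.

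## VIII. Conclusions

With finite-state Markov inputs and no free round trips, the edge-cloud problem has three cost–deadline regimes, determined by the optimal multipliers of its relaxations. One online algorithm attains the corresponding rates. It matches the delay-constrained optimum with an instance-dependent constant factor more delay, up to an exponentially small term in Type III. Sharp leading constants and sharp finite-horizon bounds remain open.

## Appendix A: Proof of Theorem 1

Fix a policy satisfying (2). The time-average mean of $e\cdot U$ is at most $b=d(1+e\cdot R^{\max})$. Since $U_i$ grows by at most $R_i^{\max}$ per slot,
$$(\mathbb EU_i(t))^2\le2R_i^{\max}\sum_{u\le t}\mathbb EU_i(u).$$
Hence $\mathbb EU_i(t)=o(t)$.

Put $H=|\mathcal H|$ and $w=H^{-1}\min_{h\ne h'}(W_{hh'}+W_{h'h})$, with $w=1$ if $H=1$. Any $H$ consecutive reconfigurations contain a closed walk through two distinct configurations. By the triangle inequality, they cost at least $Hw$.

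For a normalized $\lambda^*\in\Lambda_*$, define
$$y(t)=\chi(t)+e\cdot v(t)+\lambda^*\cdot(U(t+1)-U(t))-f_*(\lambda^*,\omega(t))+w\mathbf 1\{h(t)\ne h(t-1)\}.$$
By (5), $y(t)\ge0$. Telescoping shows that, for any window length $m$,
$$J-g_*\ge\limsup_{N\to\infty}\frac1{Nm}\sum_{t<N}\mathbb E\sum_{u=t}^{t+m-1}y(u).\tag{12}$$
In particular, $J\ge g_*$. From now on, Assumption 1 gives $w>0$.

For a normalized $\lambda\in\Lambda_s$, put
$$\Gamma_s(t)=\sum_{u=t}^{t+m-1}\big[f_s(\lambda,\omega(u))-f_*(\lambda^*,\omega(u))\big].$$
If $s=*$, or if the configuration equals $s$ throughout these slots, (5) gives
$$\sum_{u=t}^{t+m-1}y(u)\ge\Gamma_s(t)^+-e\cdot U(t)-e\cdot U(t+m).\tag{13}$$
We may take the positive part because the left side is nonnegative.

*Case 1: Menu $*$ is not quiet.* Choose $\lambda,\lambda^*\in\Lambda_*$ so that the summand of $\Gamma_*$ has positive $\operatorname{sd}$. Its mean is zero. By the central limit theorem, $\mathbb E\Gamma_*(t)^+\ge c\sqrt m$ for large $m$, uniformly in $t$. Take $m=O(b^2)$ large enough that this is at least $3b$. Then (12) and (13) give $J-g_*\ge b/m\ge c/d$.

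*Case 2: The instance is not of Type III.* For each $h$, choose a normalized $\lambda\in\Lambda_h$ as follows. If $g_h>g_*$, any choice gives the summand of $\Gamma_h$ a positive mean. If $g_h=g_*$, then $h$ is not quiet. Since $\operatorname{sd}$ is a seminorm, some choice gives the summand zero mean and positive $\operatorname{sd}$.

For large $m$, from every initial state, each $\Gamma_h$ is therefore at least $a_m=c\sqrt m$ with probability at least $1/3$. If $g_h>g_*$ for all $h$, we can take $a_m=cm$ instead.

Divide a window of $Hm$ slots into $H$ equal parts, one for each $h$. By the Markov property, with probability at least $p=3^{-H}$, every $\Gamma_h$ is at least $a_m$ on its own part. Put $b'=2(H+1)b/p$. By Markov's inequality, the sum of $e\cdot U$ over the $H+1$ endpoints exceeds $b'$ with probability at most $p/2$, averaged over window positions.

Choose $m$ with $a_m\ge b'+w$. Suppose the first event occurs and the second does not. If the window contains a reconfiguration, its sum of $y$ is at least $w$. Otherwise its configuration is some fixed $h$, and (13) on the part assigned to $h$ gives the same bound. By (12),
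$$J-g_*\ge\frac{pw}{2Hm}.$$
We can take $m=O(d^2)$ in general, and $m=O(d)$ if all $g_h>g_*$. Together with Case 1, this covers Types I and II. ∎

## Appendix B: Cost of the Time-Sharing Controller

*The learned rates.* Consider epoch $j$. Expanding $\|\lambda_{k+1}-\lambda\|^2$ in (7) and summing gives
$$\frac1j\sum_k(\lambda-\lambda_k)\cdot(\tilde R_k-\mu(h_k))\le\frac C{\sqrt j}\quad\text{for all }\lambda\in[0,e].$$
Let $\bar\chi_k$ and $\bar R_k$ be the stationary mean cost and arrivals of $r(\lambda_k,\cdot)$. Let $\bar\chi$ and $\bar R$ be their averages over $k$. Since $\lambda_k$ is fixed before its segment, (4) gives $\mathbb E\|\tilde R_k-\bar R_k\|\le C/\sqrt j$. Also,
$$\bar\chi_k+\lambda_k\cdot(\bar R_k-\mu(h_k))=q_*(\lambda_k)\le g_*.$$
Replacing $\tilde R_k$ by $\bar R_k$ and maximizing over $\lambda$, we obtain
$$\mathbb E\big[\bar\chi+e\cdot(\bar R-\bar\mu)^+\big]\le g_*+C/\sqrt j.\tag{14}$$

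*Servable work.* Condition on the history before epoch $j+1$. Couple the chain with a stationary copy so that they agree after a time of bounded mean. At an expected cost $O(1)$ per epoch, we may then treat the chain as stationary.

Fix $i$ and put $\alpha=\min(\bar R_i,\bar\mu_i)$. Scale down the arrivals and the service so that both have mean $\alpha$. This discards work at rate $(\bar R_i-\bar\mu_i)^+$. Nothing remains if $\alpha=0$, so assume $\alpha>0$.

Let $a_m$ be the scaled arrivals in frame $m$ of the epoch, and $s_m$ the scaled service in frame $m+1$. The $s_m$ are independent of one another and of the arrivals, and both sequences have mean $\alpha T$. Given the past, the expected scaled arrivals in any set of later slots differ from their mean by at most $(\tau-1)R_i^{\max}$. Summing covariances gives
$$\operatorname{Var}a_m\le(2\tau-1)R_i^{\max}\alpha T,\qquad\operatorname{Var}s_m\le\mu_i^{\max}\alpha T.\tag{15}$$

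Use $s_m$ first on the leftover $y_m$ of frame $m-1$, discarding the part $\ell_m$ that it cannot cover. Use the rest on $a_m$. Thus $y_0=0$ and
$$\ell_m=(y_m-s_m)^+,\qquad y_{m+1}=\big(a_m-(s_m-y_m)^+\big)^+.$$
Served work waits fewer than $3T\le D$ slots. Checking the cases $y_m>s_m$ and $y_m\le s_m$ gives
$$y_{m+1}^2+2\ell_ma_m\le(y_m+a_m-s_m)^2.$$
Since $s_m$ is independent of $y_m$ and $a_m$, taking expectations yields
$$2\alpha T\,\mathbb E\ell_m\le\mathbb E[y_m^2-y_{m+1}^2]+2\mathbb E[(y_m-\ell_m)(a_m-\alpha T)]+\operatorname{Var}a_m+\operatorname{Var}s_m.$$
The factor $y_m-\ell_m$ is zero for $m=0$ and otherwise lies in $[0,a_{m-1}]$. It depends only on earlier arrivals and on the service. The expectation containing it is therefore at most $(\tau-1)R_i^{\max}\alpha T$.

Now use (15), sum over $m$, and divide by $2\alpha T$. The average of $\mathbb E\ell_m$ is at most $2\tau R_i^{\max}+\mu_i^{\max}/2$, however small $\alpha$ is. We also discard at most $2TR_i^{\max}$ work at the end of the epoch.

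*Total cost.* Each frame has at most $n+1$ reconfigurations. By Lemma 2 and (14), epoch $j+1$ contributes at most $g_*+B/T+o(1)$ per slot as $j\to\infty$. The length of an epoch is negligible compared with the time before it. This proves (10). ∎

## Appendix C: Drift Bounds for the Virtual Backlog

Fix a menu $s$ and write $\delta(t)=\operatorname{dist}(Q(t),V\Lambda_s)$. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\omega(0),\dots,\omega(t)$, where $t$ may be a bounded stopping time. Constants in this appendix do not depend on $V$ or $\Delta$.

**Lemma 4:** Suppose menu $s$ is used from time $t$ on. There are $\theta,c_1>0$ and $C_1\ge1$ such that, for all $m\ge1$,
$$\mathbb E_t\exp(\theta\delta(t+m))\le C\exp(\theta\delta(t)-c_1m)+C,\tag{16}$$
$$\mathbb P_t\Big\{\max_{k\le m}\|Q(t+k)-Q(t)\|\ge\Delta\Big\}\le C_1\frac{m+\delta(t)^2}{\Delta^2}.\tag{17}$$

*Proof:* Let $V\lambda$ be the point of $V\Lambda_s$ nearest to $Q(t)$. Put $Y(u)=Q(u)-V\lambda$ and
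$$\psi_Q(\omega)=Vf_s(Q/V,\omega)-Vf_s(\lambda,\omega).$$
This function is $x$-Lipschitz in $Q$ and is bounded in absolute value by $x\|Q-V\lambda\|$. By Lemma 1, $\bar\psi_Q\le-\kappa\operatorname{dist}(Q,V\Lambda_s)$. The choice (8) gives $Y(u)\cdot X(u)\le\psi_{Q(u)}(\omega(u))$, so
$$\|Y(u+1)\|^2\le\|Y(u)\|^2+2\psi_{Q(u)}(\omega(u))+x^2.\tag{18}$$

Choose an integer $m_0$ with $\kappa m_0\ge2\tau x+2$. Sum (18) over $m_0$ slots, replace $Q(u)$ by $Q(t)$ using the Lipschitz bound, and apply (3). This gives
$$\mathbb E_t\delta(t+m_0)^2\le\delta(t)^2-4\delta(t)+x^2m_0^2.$$
If $\delta(t)\ge x^2m_0^2$, Jensen's inequality gives $\mathbb E_t\delta(t+m_0)\le\delta(t)-1$. In all cases, $|\delta(t+m_0)-\delta(t)|\le xm_0$. Take $\theta=1/(2x^2m_0^2)$ and use $\exp z\le1+z+z^2$ for $|z|\le1$. Then
$$\mathbb E_t\exp(\theta\delta(t+m_0))\le(1-\theta/2)\exp(\theta\delta(t))+C.$$
Iterating proves (16).

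For (17), let $\Phi(u)=\frac12\|Y(u)\|^2+\hat\psi_{Q(u)}(\omega(u))$. By (3) and (18),
$$\mathbb E_u\Phi(u+1)-\Phi(u)\le\bar\psi_{Q(u)}+x^2/2+2\tau x^2\le C.$$
Also, $\frac14\|Y\|^2-C\le\Phi\le\|Y\|^2+C$. Stop when the displacement reaches $\Delta$, or after $m$ slots. Optional stopping bounds the mean of $\|Y\|^2$ at that time by $C(m+\delta(t)^2)$. The squared displacement is at most $2\|Y\|^2+2\delta(t)^2$, so Markov's inequality proves (17). ∎

Fix $\lambda^\circ$ in the relative interior of $\Lambda_s$. Let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}(\Lambda_s-\lambda^\circ)$. Define the reduced cost
$$\rho(t)=\gamma(t)+\lambda^\circ\cdot X(t)-f_s(\lambda^\circ,\omega(t)).$$
Since $Q$ is bounded,
$$\mathbb E\sum_{u<t}\gamma(u)=tg_s+\mathbb E\sum_{u<t}\rho(u)+O(1).\tag{19}$$
Here and below, $O(1)$ is bounded in $t$ but may depend on $D$.

**Lemma 5:** Let $s$ be quiet. Suppose each step uses menu $s$ or, if $s=*$, a menu $h$ with $g_h=g_*$. There is $\eta>0$ such that, for large $V$, almost surely,
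$$\sum_{u<t}\rho(u)\le CV+C\,\#\{u<t:\delta(u)>\eta V\},\tag{20}$$
$$\|Q(b)-Q(a)\|\le\delta(a)+\delta(b)+C+C\sum_{a\le u<b}\rho(u)\quad(a<b).\tag{21}$$

*Proof:* The functions $f_s(\cdot,\omega)$ are concave, and their positive combination $q_s$ is constant on $\Lambda_s$. Each is therefore affine there:
$$f_s(\lambda,\omega)=f_s(\lambda^\circ,\omega)+(\lambda-\lambda^\circ)\cdot G(\omega),\qquad G(\omega)\in L,\quad\bar G=0.$$
Quietness and (4) give $G(\omega(t))=\hat G(\omega(t))-\hat G(\omega(t+1))$. Define
$$Z(t)=\Pi(Q(t)-V\lambda^\circ)+\hat G(\omega(t)),\qquad\zeta(t)=\Pi X(t)-G(\omega(t)).$$
Then $Z(t+1)=Z(t)+\zeta(t)$.

The chosen move belongs to menu $s$. So, for every $\lambda\in\Lambda_s$,
$$0\le\gamma(t)+\lambda\cdot X(t)-f_s(\lambda,\omega(t))=\rho(t)+(\lambda-\lambda^\circ)\cdot\zeta(t).\tag{22}$$
Since $\Lambda_s$ contains a ball in $\lambda^\circ+L$ around $\lambda^\circ$, it follows that $\|\zeta(t)\|\le C\rho(t)$. The component of $Q(t)-V\lambda^\circ$ orthogonal to $L$ has norm at most $\delta(t)$. These two facts prove (21).

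Now let $V\lambda$ be the point of $V\Lambda_s$ nearest to $Q(t)$. By Lemma 1, the function $f$ of the menu in use agrees with $f_s$ at $\lambda$. By (8) and the Lipschitz bounds, the expression in (22) is then at most $2x\delta(t)/V$. Consequently,
$$Z(t)\cdot\zeta(t)\le-V\rho(t)+2x\delta(t)+(\delta(t)+C)\|\zeta(t)\|.$$
There are finitely many states and moves. Hence either $\rho(t)=0$ and $\zeta(t)=0$, or $c\le\rho(t)\le C$. In both cases,
$$\tfrac12\|Z(t+1)\|^2-\tfrac12\|Z(t)\|^2\le-\rho(t)\big(V-C(1+\delta(t))\big).$$
We always have $\delta(t)\le CV$. For a small constant $\eta$ and large $V$, the right side is therefore at most
$$-V\rho(t)/2+CV\,\mathbf 1\{\delta(t)>\eta V\}.$$
Summing and using $\|Z(0)\|\le CV$ proves (20). ∎

## Appendix D: Cost of the Static and Repair Controllers

Choose $h$ with $g_h=g_*$, and choose it quiet in Type III. We take $s=h$ in Type III and $s=*$ in Type II. Fix a dyadic $\epsilon$, depending only on the instance, so small that for large $D$,
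$$3F\le D,\qquad\theta\Delta\le c_1F/2,\qquad\Delta+x+xF\le\eta V/2,\tag{23}$$
$$\beta_i\le(D-3F)\mu_i(h)\quad\text{whenever }\mu_i(h)>0.\tag{24}$$
This $\epsilon$ is on the algorithm's list for large $D$. The finitely many smaller values of $D$ are covered by (10) after increasing $C$.

### Type III

Use the static controller. Its kept work is servable: this follows from (9) and (24) if $\mu_i(h)>0$, and $A_i=0$ otherwise. By Lemma 2, its cumulative cost is at most $W_{\max}+\sum\gamma(u)$. By (16),
$$\limsup_{t\to\infty}\mathbb P\{\delta(t)>\eta V\}\le C\exp(-\theta\eta V).$$
Equations (19) and (20) now bound its cost by $g_*+C\exp(-\theta\eta\epsilon D)$. ∎

### Type II

Use the repair controller. Let cycle $k\ge0$ start at $t_k$, and let its home phase have length $\nu_k$. Put $z_k=\exp(\theta\delta(t_k))$. Let $N$ be the number of cycles that start before $t$. Every cycle has at most $2D^2$ slots.

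*Step 1: Repairs are rare.* A home phase moves $Q$ by at most $\Delta+x$. Applying (16) to the repair phase and using (23) gives $\mathbb E_{t_k}z_{k+1}\le z_k/2+C$ for large $D$. The event $\{k<N\}$ is known at time $t_k$. Summing over $k$ therefore yields
$$\Sigma_t:=\mathbb E\sum_{k\le N}z_k\le2z_0+C\,\mathbb EN.\tag{25}$$

Since $\Lambda_*\subseteq\Lambda_h$, inequality (17) for menu $h$ remains valid with the distance to $V\Lambda_*$ on its right side. Apply it with $m=\lfloor\Delta^2/(2C_1)\rfloor\le D^2$ and with $m=D$. As $\delta(t_k)^2\le Cz_k$, we get
$$\mathbb E_{t_k}\nu_k\ge cD^2-Cz_k,\qquad\mathbb P_{t_k}\{\nu_k<D\}\le Cz_k/D.\tag{26}$$
Thus $t+2D^2\ge cD^2\,\mathbb EN-C\Sigma_t$. Combining this with (25), for large $D$,
$$\mathbb EN\le\Sigma_t\le Ct/D^2+O(1).\tag{27}$$
In particular, reconfiguration costs at most $C/D^2$ per slot.

*Step 2: The virtual cost is nearly optimal.* By (23), $\delta(u)\le\delta(t_k)+\eta V/2$ throughout cycle $k$. For large $D$, the number of its slots with $\delta(u)>\eta V$ is thus at most
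$$2D^2\exp(-\theta\eta V/2)\,z_k\le z_k.$$
By (20),
$$\mathbb E\sum_{u<t_N}\rho(u)\le C\Sigma_t+O(1).\tag{28}$$
By (19) and (27), the time-average mean of $\gamma$ is at most $g_*+C/D^2$.

It remains to make the kept work servable by discarding $O(1/D^2)$ work per slot.

*Step 3: Queues with $\mu_i(h)=0$.* Such a queue has $A_i=S_i=0$ in home phases. The service booked in a repair phase is executed in the following $F$ slots, after all the work of that phase has arrived. Since $2F\le D$, it suffices to discard $(Q_i(t_{k+1})-Q_i(t_k))^+$ work in cycle $k$. By (21) and (28), the expected total over $k<N$ is at most $C\Sigma_t+O(1)$.

*Step 4: Queues with $\mu_i(h)>0$.* Discard the kept work of slot $b$ if $(b,b+D]$ meets a home phase shorter than $D$. Each such phase affects at most $2D$ slots. By (26), the expected amount discarded before $t$ is at most $C\Sigma_{t+D}$.

It suffices to check (6) when $b$ is not a discarded slot. Then $(b,b+D-2F]$ meets at most one repair phase, since otherwise it would contain a whole home phase shorter than $D$. It therefore contains at least $D-3F$ home slots. Write $\tilde h(u)$ for the configuration of the move chosen in slot $u$. By (9) and (24),
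$$\sum_{u=a}^bA_i(u)\le\sum_{u=a}^bS_i(u)+\beta_i\le\sum_{u=a}^{b+D-2F}\mu_i(\tilde h(u))\le\sum_{u=a}^{b+D}\mu_i(h(u)).$$
The last inequality holds because each $\tilde h(u)$ is executed in its own slot in $[u,u+2F]$. The remaining work is thus servable.

By (27), Steps 3 and 4 discard at most $C/D^2$ work per slot. Lemma 2 and Steps 1 and 2 then bound the controller's cost by $g_*+C/D^2$. This completes the proof of Theorem 2. ∎
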